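# The Capacity of Multiple Statistical Tests in Graph Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs over images are often built by letting third images vote on whether two images show the same object. Wang et al. formalized this as multiple tests (Sim-M), with the matrix form $\mathcal B$-Attention, and showed that enough independent tests reduce the error by any prescribed factor. When the noise lies in the features, however, all tests on a pair reuse the same two noisy vectors. We ask how many categories multiple tests can then keep apart, and answer exactly for $e^{Rd}$ Gaussian categories in dimension $d$. Sim-M supports a strictly higher rate $R$ than a single test, but it saturates after an explicit, finite number of tests. We also find the best rate of any rule that reads two rows of the similarity matrix. It is attained by a test that rejects pairs for being *too* similar, and in the limit of many tests it equals the value of one extra labelled image. Stacked Sim-M converges to the same ceiling, while the bilinear form of $\mathcal B$-Attention gains no rate at all.

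## 1 Introduction

Face clustering and re-identification involve very many categories with few images each. Pairwise similarity becomes unreliable in this setting, because some of the many unrelated images resemble the probe by chance. Wang et al. [1] treat each comparison as a statistical test and count the third nodes that pass a test with both endpoints of an edge.

However, their guarantee assumes independent tests, while the noise they set out to remove is **feature noise**. An unrelated image that lands near the probe also lands near the probe's neighbours, so the tests tend to err together. This raises a question: *how much are multiple tests worth when they all share the same noisy features?*

Existing theory does not settle it. Common-neighbour counts have mainly been analysed with independent edges [4, 5] or in fixed dimension [6]. Sharp thresholds for noisy features concern labelled data or decoders that see all the data [7–10].

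We measure a similarity by its **capacity**, the largest exponential growth rate of the number of categories at which it still builds a clean graph. The contributions are threefold.

1. We find the capacity of Sim-M for every number of tests. It stops increasing after finitely many, and no monotone variant does better.
2. We find the optimal capacity among all two-row rules, and a modification of Sim-M that attains it. The converse is information-theoretic.
3. We find the capacity of stacked Sim-M at every depth, and prove that one bilinear $\mathcal B$-Attention map has the capacity of a single test, whatever its weights.

## 2 Methodology

Two nodes are **mates** if they share a category, and **impostors** to each other otherwise. As in [1], a **noisy edge** joins impostors and a **missing edge** is an unconnected pair of mates. Section 2.2 treats similarity measures, and Section 2.3 treats layers built from them.

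### 2.1 Preliminary

**Model.** Fix $\rho\in(0,1)$ and $R>0$, and let $d\to\infty$. There are $K=\lceil e^{Rd}\rceil$ categories of $n=m+2$ nodes each, and the $N=Kn$ nodes are numbered uniformly at random. The centres $\mu_c$ are independent and uniform on the unit sphere of $\mathbb R^d$. Node $i$, of category $C(i)$, has

$$x_i=\sqrt{\rho d}\,\mu_{C(i)}+\sqrt{1-\rho}\,z_i,\qquad u_i=x_i/|x_i|,\qquad s_{ij}=\langle u_i,u_j\rangle,$$

where the $z_i$ are independent standard Gaussian vectors.

A pair of mates has $m$ further mates, so $m$ is the number of tests that carry signal. Either $m\ge1$ is fixed, or $m\to\infty$ with $\log m=o(d)$. We write the second case as $m=\infty$, with $\infty\cdot0=0$. "W.h.p." means with probability $1-o(1)$.

**Capacity.** A rule may depend on $d,\rho,R,m$. Let TPR and FPR be the probabilities that it connects a random ordered pair of mates and of impostors, respectively. Per node,

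$$\mathbb E N_{\rm miss}=(m+1)(1-\mathrm{TPR}),\qquad \mathbb E N_{\rm noisy}=(K-1)n\,\mathrm{FPR}.$$

A class of rules has **capacity** $\mathsf C$ if both of the following hold.

- For $R<\mathsf C$, some rule in the class has $\mathbb EN_{\rm miss}+\mathbb EN_{\rm noisy}\to0$.
- For $R>\mathsf C$, every rule in the class with $\liminf\mathrm{TPR}>0$ has $\mathbb EN_{\rm noisy}\ge e^{\Omega(d)}$.

**Caps and wedges.** For a pair $i,j$ with cosine $\sigma$, let $e_1,e_2$ be the unit vectors along $u_i+u_j$ and $u_i-u_j$. Put $y_k=(\langle u_k,e_1\rangle,\langle u_k,e_2\rangle)$. Then

$$s_{ik},\,s_{jk}=y_{k1}\sqrt{\tfrac{1+\sigma}2}\pm y_{k2}\sqrt{\tfrac{1-\sigma}2}.\tag{1}$$

In particular, for $h\ge 0$,

$$s_{ik},s_{jk}\ge h\quad\Longrightarrow\quad y_{k1}\ge h\sqrt{2/(1+\sigma)}.\tag{2}$$

Define

$$I(s)=-\tfrac12\log(1-s^2),\qquad a(s)=\rho\sqrt{\tfrac2{1+s}},\qquad J(s)=I(a(s)).$$

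These are the usual exponents of spherical caps and wedges [11]. An impostor reaches cosine $s$ with probability about $e^{-dI(s)}$. An unrelated node reaches cosine $\rho$ with both ends of a pair at cosine $s$ with probability about $e^{-dJ(s)}$.

Let $s_*$ be the fixed point of $a$, that is, the positive root of

$$s_*^2(1+s_*)=2\rho^2 .$$

Then $\rho<s_*<a(\rho)<\sqrt\rho$. Also $I\le J$ on $[\rho,s_*]$, with equality at $s_*$.

**Lemma 1.** *Fix $r<1$ and $\delta>0$. Projections are onto a fixed line or plane, and $e$ is a fixed unit vector.*

*(a) The projection of $u_k$ has density $e^{-dI(|y|)+o(d)}$, uniformly on $|y|\le r$. For $h\ge0$, $\mathbb P(\langle u_k,e\rangle\ge h)\le d\,(1-h^2)_+^{(d-3)/2}$.*

*(b) For mates $i,k$, given $u_i$ and $s_{ik}$, the component of $u_k$ orthogonal to $u_i$ has uniform direction. Given $u_i$, we have $|s_{ik}-\rho|\le\delta$ with probability $1-e^{-\Omega(d)}$. Given the centre $\mu$, we have $|\langle u_k,e\rangle-\sqrt\rho\langle\mu,e\rangle|\le\delta$ with probability $1-e^{-\Omega(d)}$.*

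*(c) Given the centre, the log-density of the projection of $u_k$ is $O(d)$-Lipschitz on $|y|\le r$. In particular, the density of a one-dimensional projection is $O(d)$ there.*

*(d) For mates $k,l$ and $0<h<1$,*

$$\mathbb P\big(\langle u_k,e\rangle\ge h,\ \langle u_l,e\rangle\ge h\big)\le e^{-dH(h)+o(d)},\qquad H(h)=2I(h)+\tfrac12\log\Big(1-\frac{2\rho h^2}{1+\rho}\Big).$$

The proof is in Appendix B.

### 2.2 Capacity of multiple tests on similarity measures

A **single test** (Sim-S) decides from $s_{ij}$ alone. Its capacity is the classical identification capacity [7].

**Proposition 1.** *Sim-S has capacity $I(\rho)$.*

*Proof.* Below $I(\rho)$, use a threshold slightly less than $\rho$ and apply Lemma 1(a,b). Conversely, by (b,c), a rule with $\liminf\mathrm{TPR}>0$ accepts Lebesgue mass $\Omega(1/d)$ of cosines within $\delta$ of $\rho$. By (a), $\mathrm{FPR}\ge e^{-dI(\rho+\delta)-o(d)}$. ∎

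For multiple tests, a **witness** of $(i,j)$ is a third node that passes the test with both $i$ and $j$. We consider two rules and two classes.

- **Sim-M** connects $i,j$ if they pass the test $s\ge\tau$ and have at least $t$ witnesses, where $\tau>0$. The score in [1] divides the witness count by a number that its analysis holds constant.
- **Band Sim-M** does the same with the test $|s-\rho|\le\eta$, in the spirit of typicality decoding [15].
- A **monotone rule** is nondecreasing in $s_{ij}$, and symmetric and nondecreasing in the numbers $\lambda_k=\min(s_{ik},s_{jk})_+$. This includes Sim-M and its soft versions $\sum_kf(\lambda_k)$ with nondecreasing $f$.
- A **two-row rule** is any possibly randomized function of $u_i,u_j$ and rows $i,j$ of the similarity matrix. This includes all of the above, normalized Sim-M, the Jaccard similarity of $k$NN lists, and thresholded $\mathcal B$-Attention logits on the neighbourhood of $i$.

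Put

$$F_m(s)=\frac{I(s)+mJ(s)}{m+1},\qquad F_\infty=J.$$

**Theorem 1.** *Sim-M, and the whole class of monotone rules, have capacity*

$$\mathsf C_{\rm M}=\min_{\rho\le s\le s_*}F_m(s).$$

*This exceeds $I(\rho)$, and it equals $I(s_*)$ if and only if $m\ge2+2/s_*$.*

**Theorem 2.** *Band Sim-M, and the whole class of two-row rules, have capacity*

$$\mathsf C_{\rm 2row}=F_m(\rho)=\frac{I(\rho)+mJ(\rho)}{m+1}.$$

*Moreover, $\mathsf C_{\rm M}=\mathsf C_{\rm 2row}$ if and only if $m\le2+1/\rho$.*

Thus Sim-M is optimal with few tests, then becomes suboptimal, and finally stops improving. It loses because an impostor that is *closer* than a typical mate collects witnesses cheaply. The band test discards such impostors.

The ceiling $J(\rho)=-\frac12\log\big(1-\frac{2\rho^2}{1+\rho}\big)$ is the mutual information between one Gaussian variable and two others, when all correlations equal $\rho$. It is therefore the identification capacity of a probe that is handed one labelled mate.

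The converses need a description of what two rows reveal. Call the multiset $\{y_k:k\ne i,j\}$ the **cloud** of the pair. By (1), the rows are determined by $\sigma$, the cloud and the node numbers. Given $\sigma$ and the cloud, the frame $(e_1,e_2)$ and the numbering are uniform, both for mates and for impostors. Hence a two-row rule accepts with a probability $\phi_\sigma(\text{cloud})$ that is the same function in both cases. Let $Q_\sigma$ be the law of the cloud of an impostor pair with cosine $\sigma$.

Tile the plane, or the line, with cells of side $1/d$, and fix a cell $D_0$ with a corner at the origin. A random point is **spread** if it lies in one cell, with density at most $A$ times the uniform density there. By Lemma 1(c), we can fix $A$ so that a node's projection is spread given its centre and its cell, for all cells within radius $\sqrt\rho$.

Given $\delta>0$, a law $\nu$ of $m$ independent spread points is **located at $b$** if all the points lie within $\delta$ of $(b,0)$. Let $P_\nu$ be the law of the union of three independent parts:

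- the projections of $K-2-m$ independent categories;
- $m$ points drawn from $\nu$;
- $(m+1)n$ independent uniform points of $D_0$.

**Lemma 2 (Imitation).** *Let $R>I(\rho)$, $0<b<\sqrt\rho$ and $\epsilon>0$. If $m=\infty$, assume also that $R>I(b)$. For every sufficiently small $\delta$, the following hold.*

*(i) Uniformly over $\sigma$, over functions $0\le\phi\le1$, and over $\nu$ located at $b$,*

$$Q_\sigma[\phi]\ge e^{-d\,(m(I(b)-R)_++\epsilon)}\big(P_\nu[\phi]-o(1)\big).$$

*(ii) For a pair of mates, there are a random law $\nu$ and an event $\mathcal G$ of probability $1-o(1)$ on which $|\sigma-\rho|\le\delta$ and $\nu$ is located at $a(\rho)$. Every two-row rule satisfies*

$$\mathrm{TPR}=\mathbb E\big[1_{\mathcal G}P_\nu[\phi_\sigma]\big]+o(1).$$

In words, an impostor pair can pass for a pair of mates once it has $m$ accidental witnesses. Its own mates, and those of the witnesses, do not give it away. The proof is in Appendix C.

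*Proof of Theorems 1 and 2.*

**Achievability.** Set $\bar s=s_*$ and $\tau=\rho-\eta$ for Sim-M, and $\bar s=\rho$ for Band Sim-M. Suppose $R<\min_{[\rho,\bar s]}F_m$. Take $t=m$ if $m$ is fixed, and a large constant $t$ otherwise. In both cases

$$R<\min_{[\rho,\bar s]}F_t\le J(\bar s).\tag{3}$$

By Lemma 1(b), $\mathbb EN_{\rm miss}\le(m+1)(2t+1)e^{-\Omega(d)}\to0$.

Write $\lesssim$ for an inequality up to a factor $e^{\epsilon d}$, where $\epsilon\to0$ as $\eta\to0$. An accepted impostor pair falls into one of four cases.

*Case 1: $\sigma>\bar s+\eta$.* This is impossible for the band test. For Sim-M it has probability $\lesssim e^{-dI(s_*)}=e^{-dJ(\bar s)}$.

*Case 2: some witness $k$ is a mate of an endpoint, say of $j$.* For the band test, $s_{jk}\le\rho+\eta$, and the independent node $i$ passes with both $j$ and $k$. By (2), this has probability $\lesssim e^{-dJ(\rho)}$.

For Sim-M, Lemma 1(d) with $e=u_i$ gives probability $\lesssim e^{-dH(\rho)}$. Moreover,

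$$e^{2H(\rho)-2I(\rho)}=1+\frac{\rho^2}{(1+\rho)^2}>1+\frac{\rho^2}{(1+s_*)^2}=e^{2I(s_*)-2I(\rho)},$$

so $H(\rho)>I(s_*)=J(\bar s)$.

*Case 3: $\rho-\eta\le\sigma\le\bar s+\eta$, and two witnesses lie in the same third category.* By (2) and Lemma 1(d), this has probability $\lesssim e^{-d(I(\rho)+H(h)-R)}$, where $h=a(\bar s)$. The inequality $I(\rho)+H(h)\ge2I(h)$ is equivalent to $h^2\le\rho(1+\rho)/2$. It holds because

$$h^2\le\frac{2\rho^2}{1+\rho}\le\frac{\rho(1+\rho)}2.$$

So the probability is $\lesssim e^{-d(2J(\bar s)-R)}\le e^{-dJ(\bar s)}$.

*Case 4: $\rho-\eta\le\sigma\le\bar s+\eta$, and $t$ witnesses lie in distinct third categories.* These witnesses are independent given the pair. The probability is

$$\lesssim\max_{\rho\le s\le\bar s}e^{-d(I(s)+t(J(s)-R))}.$$

Multiply each bound by $N=e^{dR+o(d)}$. By (3), all four products tend to zero when $\eta$ is small.

**Converse for two-row rules.** For $s\in[\rho,s_*]$ we have $I(s)\le J(s)$. Hence $R>F_m(s)$ implies both $R>I(\rho)$ and

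$$E(s):=R-I(s)-m\,(J(s)-R)_+>0.\tag{4}$$

Let $R>F_m(\rho)$. On $|\sigma-\rho|\le\delta$, the density of $\sigma$ is $O(d)$ for mates and at least $e^{-dI(\rho+\delta)-o(d)}$ for impostors. Lemma 2 with $b=a(\rho)$ therefore gives

$$
\begin{aligned}
\mathrm{FPR}&\ge e^{-dI(\rho+\delta)-o(d)}\;\mathbb E_{\rm mates}\big[1_{\mathcal G}Q_\sigma[\phi_\sigma]\big]\\
&\ge e^{-d(I(\rho+\delta)+m(J(\rho)-R)_++\epsilon)-o(d)}\,(\mathrm{TPR}-o(1)).
\end{aligned}
$$

For small $\delta$ and $\epsilon$, (4) yields $\mathbb EN_{\rm noisy}\ge e^{\Omega(d)}$.

**Converse for monotone rules.** Let $R>\mathsf C_{\rm M}$. By continuity, choose $s\in(\rho,s_*]$ with $R>F_m(s)$. By (4), we can choose $b$ slightly above $a(s)$ so that

$$R-I(s)-m(I(b)-R)_+>0.$$

Fix any law $\nu'$ located at $b$. For $(\sigma,\nu)$ as on $\mathcal G$, and any $\sigma'\ge s$, we claim that

$$P_{\nu'}[\phi_{\sigma'}]\ge P_\nu[\phi_\sigma].$$

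Couple the two clouds so that they agree except in their $m$ special points. By (1), the value $\lambda_k$ of a fixed point $y_k$ is nondecreasing in the cosine of the pair, and $\sigma<\sigma'$ for small $\delta$. Each point of $\nu$ has $\lambda_k\le\rho+O(\delta)$. Each point of $\nu'$ has $\lambda_k\ge(b-2\delta)\sqrt{(1+s)/2}$, which is larger for small $\delta$ because $b>a(s)$. Monotonicity proves the claim.

By Lemma 2(ii), $P_{\nu'}[\phi_{\sigma'}]\ge\mathrm{TPR}-o(1)$ for all $\sigma'\ge s$. Impostors reach cosine $s$ with probability $e^{-dI(s)+o(d)}$, so Lemma 2(i) gives

$$\mathrm{FPR}\ge e^{-d(I(s)+m(I(b)-R)_++\epsilon)-o(d)}(\mathrm{TPR}-o(1)).$$

Again $\mathbb EN_{\rm noisy}\ge e^{\Omega(d)}$.

**The three regimes.** For finite $m$, the derivative $F_m'(s)$ has the sign of

$$s(1+s-2\rho^2)-m\rho^2(1-s),$$

which is increasing on $[\rho,s_*]$. This expression equals $\rho(1-\rho)(1+2\rho-m\rho)$ at $\rho$, and $s_*(1-s_*^2)(1+s_*-ms_*/2)$ at $s_*$.

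So the minimum is at $\rho$ exactly when $m\le2+1/\rho$. It is at $s_*$, where $F_m(s_*)=I(s_*)$, exactly when $m\ge2+2/s_*$. For $m=\infty$ it is at $s_*$, since $J$ is strictly decreasing. Finally, $I\ge I(\rho)$ and $J\ge I(s_*)>I(\rho)$ on $[\rho,s_*]$, so $\mathsf C_{\rm M}>I(\rho)$. ∎

### 2.3 Capacity of multiple tests on graph layers

**Stacked Sim-M.** Repeating the tests lets a decision depend on more than two rows. Let $G_0$ contain the pairs with $s_{ij}\ge\tau$. Let $G_{l+1}$ keep those edges of $G_l$ that have at least $t_l$ common neighbours in $G_l$, where $t_l=e^{o(d)}$. This is the pruning used for trusses [12]. A rule of depth $T$ outputs $G_T$.

Put $\psi_b(s)=2s^2/b^2-1$, and let $\psi_b^T$ denote its $T$-fold iterate.

**Theorem 3.** *Let $m=\infty$ and fix $T\ge1$. Stacked Sim-M of depth $T$ has capacity $I(b_T)$, where $b_T$ is the unique solution in $(\rho,a(\rho))$ of*

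$$\psi_b^T(\rho)=b.$$

*We have $b_1=s_*$. The capacities increase strictly with $T$, and $0<J(\rho)-I(b_T)=O(4^{-T})$.*

Depth thus recovers, in the limit, exactly what one layer of band tests achieves. The proof is in Appendix D.

**$\mathcal B$-Attention.** Let $\mathbf X$ list the features of a probe $i$ and the set $\mathcal V_i$ of its $L-1$ nearest neighbours, in order of rank. The size $L$ is arbitrary. With $\mathbf A_X=\mathbf X\mathbf X^\top$, the logits defined by the equations and pseudocode of [1] form the matrix

$$\theta_{qart}\,\mathbf A_X\mathbf W^Q_{qart}\big(\mathbf A_X\mathbf W^K_{qart}\big)^\top+\theta_{self}\,\mathbf X\mathbf W^Q_{self}\big(\mathbf X\mathbf W^K_{self}\big)^\top,$$

where constants are absorbed in $\theta_{self}$. The probe's logit for $j\in\mathcal V_i$ has the form

$$\ell_j=\langle\xi,u_j\rangle,\qquad \xi=\xi_0+\sum_{k\ne i}w_ku_k,\tag{5}$$

where $\xi_0$ and the $w_k$ are functions of $u_i$ and row $i$. This is a weighted query expansion [13]. We allow arbitrary such functions.

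**Theorem 4.** *Let $R>I(\rho)$, and let $j$ be a random mate of $i$. For any logits of the form (5), w.h.p. either $j\notin\mathcal V_i$, or $e^{\Omega(d)}$ impostors in $\mathcal V_i$ have logit at least $\ell_j$.*

*Consequently, the rules that keep the candidates whose logit reaches a cut-off have capacity $I(\rho)$, even if the cut-off depends on all the data.*

This covers thresholds on the softmax weights. The gain in Theorem 1 therefore depends on thresholding each test before summing, a step that the bilinear form omits. The proof is in Appendix E.

## 3 Numerical Comparison

Table 1 evaluates the formulas. No experiments on image data were run.

**Table 1.** Rates in nats per dimension for $m=\infty$, and the value of $m$ at which Sim-M saturates.

| $\rho$ | Sim-S, $\mathcal B$-Attention | Sim-M | Saturating $m$ | Depth 2 | Best two-row rule | Independent tests | Known centres |
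|---|---|---|---|---|---|---|---|
| 0.3 | 0.047 | 0.071 | 8 | 0.074 | 0.075 | 0.094 | 0.178 |
| 0.5 | 0.144 | 0.192 | 6 | 0.201 | 0.203 | 0.288 | 0.347 |
| 0.7 | 0.337 | 0.411 | 5 | 0.426 | 0.430 | 0.673 | 0.602 |
| 0.9 | 0.830 | 0.930 | 5 | 0.951 | 0.957 | 1.661 | 1.151 |

**Size of the gain.** Relative to a single test, saturated Sim-M multiplies the number of categories by $\big(1+\rho^2/(1+s_*)^2\big)^{d/2}$, to leading exponential order. The best two-row rule multiplies it by $\big((1+\rho)^2/(1+2\rho)\big)^{d/2}$. As $\rho\to1$, the two bases tend to $5/4$ and $4/3$.

**Cost of assuming independence.** Suppose the tests were independent, with the same impostor pass rate $q\approx e^{-dI(\rho)}$. Sim-M would then have at most $Nq(Nq^2+2nq)^t$ noisy edges per node in expectation, and would reach every rate below $2I(\rho)$.

For $\rho>(\sqrt5-1)/2$, this prediction exceeds $I(\sqrt\rho)$, the Shannon capacity for classifying a feature when all centres are known [8, 15].

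## 4 Related Work

**Shared neighbours.** Shared-neighbour similarity goes back to Jarvis and Patrick [2], and its behaviour in high dimension was studied empirically in [3]. Wang et al. [1] introduced the testing viewpoint and the objects analysed here. Their guarantee concerns independent tests, and our results do not contradict it.

Gösgens and Dreveton [4] give sufficient conditions for a two-witness rule to recover small communities under independent edges. They mention geometric models with small communities as a future direction. Motif counts with many communities are studied in [5], and triangle counts in fixed-dimensional geometric models in [6]. Our results give matching upper and lower bounds when the dependence comes from high-dimensional features.

**Capacity with noisy features.** Identification capacity is due to Willems et al. [7]. Romanov et al. [8] connect Shannon capacity to learning mixtures with the same spherical prior.

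The closest thresholds concern matching several shuffled views. Wee et al. [9] show that a third view breaks the two-view barrier, and Wang and Hu [10] find the threshold for unrestricted decoders. Under weak correlations, a screening decoder in [10] gains a factor of two over pairwise matching, which is the limit of $J(\rho)/I(\rho)$ as $\rho\to0$. The converses of [10] apply to all decoders or to specific algorithms. Theorem 2 treats an intermediate class defined by the information available to a rule. To our knowledge, that converse, the saturation law and the depth formula are new.

## 5 Conclusion

Multiple tests keep exponentially more categories apart than a single test, even though they share their noise. Sim-M exhausts its gain after finitely many tests. Band tests or depth raise the capacity to that of one extra labelled image, and no two-row rule goes further. The bilinear matrix form keeps none of the gain in rate.

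## A Limitations

- The model is isotropic, with equal categories of subexponential size. The results are asymptotic and do not exclude gains on finite, heterogeneous datasets.
- The converses of Theorems 1–3 concern the expected number of noisy edges, the quantity used in [1].
- The text of [1] also applies an L2 normalization to $\mathbf A_X$, which its pseudocode omits. Thresholded logits of that variant are covered by Theorem 2, but not by Theorem 4.
- Theorem 3 concerns repeated pruning. Deep networks that update the features between layers are not covered.

## B Detailed Proof of Lemma 1

**(a), (b).** Each $u_k$ is uniform on the sphere, so its $p$-dimensional projection has density $d^{O(1)}(1-|y|^2)^{(d-p-2)/2}$. For $p=1$ the prefactor is at most $\sqrt d$. This gives (a). Part (b) follows from rotation invariance and Gaussian concentration.

**(c).** Given $\mu$, the density of $u_k$ relative to the uniform law is

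$$g_\mu(u)=e^{-\beta^2/2}\,\mathbb E\,e^{\chi\beta\langle\mu,u\rangle},\qquad\beta=\sqrt{\rho d/(1-\rho)},$$

where $\chi$ has the chi law with $d$ degrees of freedom. When this law is tilted by $e^{v\chi}$, integration by parts gives $\mathbb E_v\chi^2=d+v\,\mathbb E_v\chi$. Hence $0\le\mathbb E_v\chi\le\sqrt d+|v|$.

It follows that $\log g_\mu$ is $O(d)$-Lipschitz in $u$, and $O(\sqrt d)$-Lipschitz in $\beta$ for $\beta=O(\sqrt d)$. The density of the projection is the density in (a) times the average of $g_\mu(y+\sqrt{1-|y|^2}\,\omega)$ over unit vectors $\omega$ in the orthogonal complement. Both factors have $O(d)$-Lipschitz logarithms on $|y|\le r$.

**(d).** First replace $\sqrt d\,\mu$ by a standard Gaussian vector. Then $x_k,x_l$ are standard Gaussian vectors with correlation $\rho$. Let $s$ be their cosine. Since $2|x_k||x_l|\le|x_k|^2+|x_l|^2$, their density relative to an independent pair is at most

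$$(1-\rho^2)^{-d/2}\exp\Big(\frac{(\rho s_+-\rho^2)(|x_k|^2+|x_l|^2)}{2(1-\rho^2)}\Big).$$

Integrating out the norms, the density of $(u_k,u_l)$ relative to two independent uniform vectors is at most $(1-\rho^2)^{d/2}(1-\rho s_+)^{-d}$.

The Gaussian centre has norm within $d^{-1/2}$ of $\sqrt d$ with probability $\Omega(d^{-1/2})$. On that event, the Lipschitz bound in $\beta$ shows that $g_\mu$ changes by a bounded factor. So the same density bound holds in our model, with an extra factor $O(\sqrt d)$.

By rotation invariance we may take $e$ uniform. By (2) and (a), the probability in (d) is at most

$$d^{O(1)}\sup_s\left[\frac{(1-\rho^2)(1-s)(1+s-2h^2)_+}{(1-\rho s_+)^2}\right]^{(d-3)/2}.$$

The bracket is nondecreasing for $s\le0$. For $s\ge0$ with $1+s>2h^2$, apply the AM–GM inequality to the identity

$$2(1-h^2)(1-\rho s)=(1+\rho-2\rho h^2)(1-s)+(1-\rho)(1+s-2h^2).$$

This bounds the bracket by $(1+\rho)(1-h^2)^2/(1+\rho-2\rho h^2)=e^{-2H(h)}$. ∎

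## C Detailed Proof of Lemma 2

We first show that a few extra points are invisible wherever the cloud is dense. The difficulty is that the cloud consists of dependent groups.

**Lemma 3 (Hiding).** *Let $r<\sqrt\rho$ and $I(r)<R$. Let $\Pi$ be the multiset of projections of at least $K/2$ independent categories. Add to $\Pi$ a family of $e^{o(d)}$ independent spread points within radius $r$. Replacing these by independent uniform points of $D_0$ changes the law of the multiset by $e^{-\Omega(d)}$ in total variation.*

*Proof.* Let $D$ be one cell, or the union of two adjacent cells, within radius $r$. Designate a first member in each category. Given the centre $\mu$, its projection has a density $f_\mu$.

Generate that projection by tossing a coin with success probability $p_\mu=|D|\inf_Df_\mu$. On success, draw it uniformly from $D$ and call it **free**. Otherwise draw it from the residual law.

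By Lemma 1(c), $p_\mu=\Omega(\int_Df_\mu)$, so Lemma 1(a) gives $\mathbb Ep_\mu\ge e^{-dI(r)-o(d)}$. The number $M$ of free points is binomial. For some $c>0$, it therefore satisfies $M\ge e^{cd}$ with probability $1-e^{-\Omega(d)}$.

Condition on the centres, the coins and all non-free projections. The free points are then independent and uniform on $D$. Add a point whose density relative to the uniform law on $D$ is $f\le2A$. The resulting multiset $\{Y_0,\dots,Y_M\}$ has likelihood ratio

$$\frac1{M+1}\sum_lf(Y_l)$$

relative to $M+1$ uniform points. This ratio has mean one and variance $O(1/M)$, so the total variation distance is $O(M^{-1/2})$.

Thus a spread point can be exchanged for any spread point in the same or an adjacent cell, at cost $e^{-\Omega(d)}$. Every cell within radius $r$ is joined to $D_0$ by $O(d)$ such steps inside that radius. Move the added points one at a time. The total cost is $e^{o(d)}e^{-\Omega(d)}$. ∎

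*Proof of Lemma 2.* Condition on $u_i,u_j$, which fixes the plane. Choose $r\in(\rho,\sqrt\rho)$ with $I(r)<R$.

By Lemma 1(b), a mate of a node whose unit feature is given projects within radius $r$, except with probability $e^{-\Omega(d)}$. So does a node of an unrelated category, by Lemma 1(a). Given their centres and cells, any $e^{o(d)}$ such nodes are independent and spread. Lemma 3 therefore lets us move them to $D_0$, at total cost $o(1)$.

**(ii).** Condition further on the common centre of $i,j$ and on the cells of their $m$ other mates. Let $\nu$ be the conditional law of these $m$ projections.

Let $\mathcal G$ be the event that $|\sigma-\rho|\le\delta$ and all these cells lie within $\delta$ of $(a(\rho),0)$. It holds w.h.p. by Lemma 1(b) and (1). Moving $m+1$ of the other $K-1$ categories to $D_0$ turns the law of the cloud into $P_\nu$.

**(i), when $R>I(b)$.** For small $\delta$ we may also take $r>b+\delta$. Keep $K-2-m$ third categories as $\Pi$. There remain $mn+2(m+1)=m+(m+1)n$ points, all of which can be moved to $D_0$. The same operation applies to $P_\nu$. Hence $Q_\sigma$ and $P_\nu$ are $o(1)$ apart in total variation.

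**(i), when $R\le I(b)$.** Here $m$ is fixed. Define a law $\widetilde Q$ on the impostor model as follows.

1. Choose an ordered $m$-tuple of distinct third categories uniformly.
2. Draw the projections of their first members from $\nu$.
3. Draw everything else from its original conditional law given those projections.

The mates of $i$, of $j$ and of these $m$ nodes number $(m+2)(m+1)=(m+1)n$. Moving them to $D_0$ shows that $\widetilde Q[\phi]=P_\nu[\phi]+o(1)$.

Let $Y_c$ be the projection of the first member of third category $c$, and let $q$ be its original density. The likelihood ratio of $\widetilde Q$ to the original law is

$$\Lambda=\frac{1}{(K-2)(K-3)\cdots(K-1-m)}\sum_{c_1,\dots,c_m\text{ distinct}}\ \prod_{l=1}^m\frac{\nu_l(Y_{c_l})}{q(Y_{c_l})},$$

where $\nu_l$ is the density of the $l$-th point of $\nu$. Let $Z$ count the $Y_c$ within $\delta$ of $(b,0)$. Since $\nu_l\le Ad^2$, Lemma 1(a) gives

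$$\Lambda\le\big(Z\,e^{d(I(b+\delta)-R)+o(d)}\big)^m.$$

Under $\widetilde Q$, the mean of $Z$ is at most $m+e^{d(R-I(b-\delta))+o(d)}$. As $R\le I(b)$, Markov's inequality gives $Z\le e^{O(\delta)d}$ w.h.p. For small $\delta$, we therefore have

$$\Lambda\le\Lambda_0:=e^{d(m(I(b)-R)+\epsilon)}$$

w.h.p. under $\widetilde Q$. Consequently,

$$Q_\sigma[\phi]\ge\Lambda_0^{-1}\,\widetilde Q\big[\phi\,1_{\Lambda\le\Lambda_0}\big]\ge\Lambda_0^{-1}\big(P_\nu[\phi]-o(1)\big).\qquad∎$$

## D Detailed Proof of Theorem 3

**The recursion.** For $b\in[\rho,a(\rho)]$ we have $\psi_b(\rho)\ge\rho$, with equality only at $b=a(\rho)$. Also $\psi_b'>4$ on $[\rho,\infty)$, because $b^2<\rho$.

Hence $\psi_b^T(\rho)-b$ is continuous and strictly decreasing in $b$. It is positive at $b=\rho$ and negative at $b=a(\rho)$, so $b_T$ exists and is unique. The equation for $T=1$ is that of $s_*$.

The orbit of $\rho$ under $\psi_{b_T}$ increases strictly, so $b_{T+1}>b_T$. Its increments grow by a factor of at least four, so $4^{T-1}(\psi_{b_T}(\rho)-\rho)\le1$. This gives $a(\rho)-b_T=O(4^{-T})$.

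**Achievability.** Let $R<I(b_T)$, and choose $b\in(\rho,b_T)$ with $R<I(b)$. Choose $\tau=s_0$ slightly below $\rho$, so that $\tau>\sqrt\rho\,b$ and the sequence $s_l=\psi_b^l(s_0)$ is increasing with $s_T>b$.

Say that a node $v$ is *attached* to category $c$ if $v\in c$ or $\langle u_v,\mu_c\rangle\ge b$. For a large constant $B$, the following hold with probability $1-o(1/N)$.

1. Each node is attached to at most $B$ categories.
2. The nodes attached to any one category lie in at most $B$ categories.
3. A node not attached to $c$ has at most $B$ neighbours in $c$ in the graph $G_0$.
4. For each pair, at most $B$ third categories contain a node with $y_{k1}\ge b$.

To see this, condition respectively on $u_v$, on $\mu_c$, on $(u_v,\mu_c)$, and on the pair. Apart from a node's own category, each statement counts independent events of total probability $e^{-\Omega(d)}$. This follows from Lemma 1(b) for statement 3, and from Lemma 1(a) for the others. The probability that $B$ such events occur is $e^{-\Omega(Bd)}$. A union bound over at most $N^2$ choices finishes the argument.

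Call a pair *exceptional* if both nodes are attached to a common category. Take every $t_l$ equal to a constant $t>B(2B^2+B+2)$. We show by induction that each edge of $G_l$ is exceptional or has cosine at least $s_l$. This is clear for $l=0$.

Let $(i,j)$ be a non-exceptional edge of $G_{l+1}$. By statement 3, its common neighbours in $G_l$ occupy at least $t/B$ categories. By statements 1 and 2, at most $2B^2$ categories contain a node forming an exceptional pair with $i$ or $j$. Discard these, the two categories of $i,j$, and the at most $B$ categories in statement 4.

Some common neighbour $k$ remains. It has $y_{k1}<b$ and, by induction, $s_{ik},s_{jk}\ge s_l$. Now (2) gives $s_{ij}>\psi_b(s_l)=s_{l+1}$, which completes the induction.

Put $p=\mathbb P(\langle u_k,e\rangle\ge b)=e^{-dI(b)+o(d)}$. An impostor pair is exceptional with probability at most $2p+Kp^2$, and has cosine at least $s_T$ with probability at most $p$. So

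$$\mathbb EN_{\rm noisy}\le N(3p+Kp^2)+o(1)\to0.$$

Each category is a clique of $G_0$ with probability $1-e^{-\Omega(d)}$, and such a clique survives because $t\le m$ for large $d$. Hence $\mathbb EN_{\rm miss}\to0$.

**Converse.** Let $R>I(b_T)$, and choose $b\in(b_T,a(\rho))$ with $I(b)<R$. Choose $s_0>\rho$ so that the increasing sequence $s_l=\psi_b^l(s_0)$ has $s_T<b$. If $\liminf\mathrm{TPR}>0$, then $\tau\le s_0$ for large $d$.

The region $y_1-|y_2|>b$ has probability $e^{-dI(b)+o(d)}$. Apply a Chernoff bound to the first members of third categories, and a union bound over pairs. Except with probability $\exp(-e^{\Omega(d)})$, every pair has $e^{\Omega(d)}$ nodes in this region.

If the pair has cosine $\sigma\ge s_{l+1}$, then by (1) these nodes satisfy

$$s_{ik},s_{jk}\ge b\sqrt{(1+\sigma)/2}\ge s_l.$$

By induction, $G_l$ contains every pair with cosine at least $s_l$. Thus $\mathbb EN_{\rm noisy}\ge e^{d(R-I(s_T))-o(d)}$, and $I(s_T)<R$. ∎

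## E Detailed Proof of Theorem 4

Sim-S is a special case of (5), so every rate below $I(\rho)$ is achievable. The capacity statement therefore follows from the ranking statement, which we now prove.

Condition on $u_i$, and write $\perp$ for projection onto its orthogonal complement. Fix a small $\epsilon>0$ with $I(\rho+5\epsilon)<R$.

**Step 1: the large weights miss the mates.** Project onto the line of $u_i$, and let $D$ be the cell containing $s_{ij}$. As in the proof of Lemma 3, with probability $1-e^{-\Omega(d)}$ the other categories supply $M\ge e^{cd}$ free points in $D$.

Condition on the centres, the coins, $D$, and the numbers and similarities of all nodes other than $j$ and the free nodes. Condition also on the unordered set of (number, similarity) pairs of these $M+1$ nodes. This determines row $i$, and hence the weights. By Lemma 1(c), each of the $M+1$ pairs belongs to $j$ with conditional probability $O(1/M)$.

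Let $\mathcal H$ consist of the $\lceil e^{cd/2}\rceil$ nodes with the largest $|w_k|$, with ties broken by number. Then $\mathbb P(j\in\mathcal H)=e^{-\Omega(d)}$. By a union bound, w.h.p. $\mathcal H$ contains no mate of $i$.

Put $w_*=\min_{k\in\mathcal H}|w_k|$. Write $\xi=\xi'+\xi''$, where $\xi''$ is the part of the sum in (5) over the mates of $i$. Then $|\xi''|\le nw_*$ w.h.p.

**Step 2: the impostors dominate the query.** For an impostor $k$, let $v_k$ be the component of $u_k$ orthogonal to both $u_i$ and $\mu_{C(k)}$. Its norm is $\sqrt{1-\rho}\,\chi_{d-2}/|x_k|$, which is below $1/d$ with probability $e^{-\omega(d)}$. So w.h.p. $|v_k|\ge1/d$ for all such $k$.

Changing the signs of the $v_k$ preserves the joint law and row $i$. We may therefore treat these signs as independent and uniform.

Erdős's theorem [14] states that a randomly signed sum of $M'$ real numbers, each of modulus at least one, falls in a given interval of length $\Delta$ with probability $O((1+\Delta)/\sqrt{M'})$.

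Some coordinate has modulus at least $d^{-3/2}$ in at least $|\mathcal H|/d$ of the vectors $v_k$ with $k\in\mathcal H$. If $w_*>0$, apply the theorem to that coordinate of $\xi'^\perp$. It shows that $|\xi'^\perp|\le dnw_*$ has probability

$$O\big(d^3n/\sqrt{|\mathcal H|}\big)+o(1)=o(1).$$

Thus $|\xi''|\le|\xi'^\perp|/d$ w.h.p. This also holds when $w_*=0$.

**Step 3: the mate gains nothing.** Condition on the partition into categories, row $i$ and the features of all impostors. Then $\xi'$ is fixed, while the direction of $u_j^\perp$ is uniform. Together with Step 2, this gives w.h.p.

$$\ell_j\le\alpha s_{ij}+\epsilon|\xi^\perp|,\qquad\alpha=\langle\xi,u_i\rangle.\tag{6}$$

**Step 4: impostors occur in every direction.** We claim that the following holds w.h.p. For every unit $e\perp u_i$ and every interval $U\subset[\rho-\epsilon,\rho+\epsilon]$ of length $d^{-2}$, there are $e^{\Omega(d)}$ impostors with $s_{ik}\in U$ and $\langle u_k,e\rangle\ge\epsilon$.

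It suffices to take $e$ in an $\epsilon$-net of size $(3/\epsilon)^d$ and $U$ in a grid of intervals of length $d^{-2}/2$, while requiring $\langle u_k,e\rangle\in[2\epsilon,3\epsilon]$. For each choice, the count among first members is binomial with mean at least $e^{d(R-I(\rho+5\epsilon))-o(d)}$. Chernoff's bound makes each failure doubly exponentially unlikely, so a union bound proves the claim.

**Step 5: these impostors rank at least as high as the mate.** Take $e$ along $\xi^\perp$, or arbitrary if $\xi^\perp=0$. Take

$$U=\begin{cases}[s_{ij},\,s_{ij}+d^{-2}]&\text{if }\alpha\ge0,\\ [s_{ij}-d^{-2},\,s_{ij}]&\text{if }\alpha<0.\end{cases}$$

W.h.p. $U\subset[\rho-\epsilon,\rho+\epsilon]$. By (6), every impostor from Step 4 has logit at least $\ell_j$.

It remains to check that these impostors are candidates. Let $\theta$ be the $(L-1)$-th largest similarity to $i$ among nodes other than $i,j$, with $\theta=-\infty$ if $L=N$. If $j\in\mathcal V_i$, then $s_{ij}>\theta$, and every other node with similarity above $\theta$ also lies in $\mathcal V_i$.

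Given the centre of $j$ and all other nodes, $s_{ij}$ has density $O(d)$ near $\rho$. So $s_{ij}\in[\theta,\theta+d^{-2}]$ has probability $o(1)$. Outside this event, $j\in\mathcal V_i$ implies that all of $U$ lies above $\theta$, as required. ∎
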